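# Sharp safeguards for inertial extrapolation in convex simple bilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The inertial method iBiG-SAM minimizes a strongly convex function over the solution set of a convex composite problem. Its averaging weights $\alpha_n$ may be any nonsummable null sequence, but its inertial term is cut to length $o(\alpha_n)$. We determine how far this safeguard can be relaxed. Strong convergence holds with length $o(\alpha_n^p)$, where $p=(\sqrt5-1)/2$ for stepsizes $\lambda\le 4/(3L_f)$ and $p=2/3$ for $4/(3L_f)<\lambda<2/L_f$. Both statements are sharp: for every stepsize and every $c>0$, the method can diverge with the safeguard $c\alpha_n^p$, in dimension two and five, respectively.

## 1. Introduction

This paper concerns the simple bilevel optimization problem

$$\min\ h(x)\quad\text{s.t.}\quad x\in X^*,\tag{1.1}$$

where $h$ is smooth and strongly convex on a real Hilbert space $\mathcal H$, and $X^*$ is the solution set of

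$$\min\ \varphi(x):=f(x)+g(x).\tag{1.2}$$

Here $f$ and $g$ are convex and $\nabla f$ is $L_f$-Lipschitz. We write

$$T:=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f),\qquad S:=I-\gamma\nabla h,\qquad \ell:=\lambda L_f .$$

The method BiG-SAM of Sabach and Shtern [12] applies viscosity approximation [17] to these two maps. Shehu, Vuong and Zemkoho [14] added an extrapolation step and obtained iBiG-SAM:

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nSy_n+(1-\alpha_n)Ty_n .$$

Their convergence theorem allows any $\ell\in(0,2)$, and it allows $\theta_n\to1$. As they emphasize, it also asks nothing of the weights beyond $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The price of this freedom is the *safeguard*

$$\theta_n\|x_n-x_{n-1}\|\le\epsilon_n,\qquad \epsilon_n=o(\alpha_n),\tag{1.3}$$

which reduces the inertial term to a negligible error. The same condition is used for other inertial Halpern and viscosity schemes; see, e.g., [16].

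The convergence results known to us that avoid (1.3) give up part of this freedom. Alvarez and Attouch [2] and Maingé [11] keep $\theta_n$ away from $1$. Jolaoso, Shehu and Yao [9] dispense with an on-line rule by restricting the inertial coefficients. For related Tikhonov schemes, Adly, Ho and Nguyen [1] and Shehu [13] prove strong convergence with Nesterov-type momentum, using regularly decaying weights. Sulaver [15] finds sharp exponents for a different parameter of a non-inertial viscosity iteration.

We ask for the largest safeguard under which the theorem of [14] remains true as stated. The answer is governed by the exponent

$$p:=\begin{cases}\dfrac{\sqrt5-1}{2}=0.618\ldots&\text{if }0<\ell\le 4/3,\\[2mm] \dfrac23&\text{if }4/3<\ell<2.\end{cases}\tag{1.4}$$

If $\epsilon_n=o(\alpha_n^p)$, the iterates converge strongly to the solution of (1.1), for arbitrary $\theta_n\in[0,1]$ obeying the safeguard (Theorem 3.6). If $\epsilon_n=c\alpha_n^p$ with any $c>0$, they can diverge, even when $\theta_n$ is chosen by the rule used in the experiments of [14] (Theorem 4.5).

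Section 2 explains where the exponents come from and prepares the tools. Section 3 contains the convergence analysis, and Section 4 the divergent examples. Final remarks are given in Section 5.

## 2. Context and mathematical tools

### 2.1. The origin of the exponents

Throughout, we put

$$q:=\frac1{1-p}\in(2,3],\qquad \beta:=2-\frac1p\in(0,1),\qquad \nu:=q\beta=\begin{cases}1&\text{if }\ell\le4/3,\\ 3/2&\text{if }\ell>4/3.\end{cases}$$

The following informal description is not used in the proofs. A step of $T$ of length $R$ can have a component of order $R^2$ along $X^*$, pointing away from the bilevel solution. Drifts of this kind are familiar for gradient descent near its stability limit [8]. Cutting the step to length $\alpha_n^p$ retains $\alpha_n^pR$ of this component, while the outer step takes back $\alpha_n$. The worst weight leaves an outward velocity $V\approx R^q$. Later weights of order $V^{1/p}$ let this velocity pass the safeguard, and stop it only after a distance $V^{\beta}\approx R^\nu$.

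Producing the step of length $R$ first moves the iterate towards the solution. For $\ell\le4/3$, it moves by about $R$. For $\ell>4/3$, full momentum is unstable on quadratics (see, e.g., [6]), and this instability produces the step with a move of only $R^{1/p}$. The balance $\nu=1$ gives $p^2+p=1$, and the balance $\nu=1/p$ gives $p=2/3$.

### 2.2. Mathematical tools

The hypotheses on the problem and the stepsizes are those of [14].

**Assumption 2.1.**

- (a) $f:\mathcal H\to\mathbb R$ is convex with $L_f$-Lipschitz gradient.
- (b) $g:\mathcal H\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, and $X^*\ne\emptyset$.
- (c) $h:\mathcal H\to\mathbb R$ is $\sigma$-strongly convex with $L_h$-Lipschitz gradient.
- (d) $0<\lambda<2/L_f$ and $0<\gamma\le2/(L_h+\sigma)$.

Let $z$ be the solution of (1.1), and put $\psi:=\lambda(\varphi-\min\varphi)$.

**Lemma 2.2** (see [3, 12, 14] for (i) and (ii), [4] for (iii), and [7] for (iv)).

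(i) *$T$ is averaged and its fixed point set is $X^*$. With $\kappa:=(2-\ell)/(2+\ell)$,*
$$\|Tx-Ty\|^2+\kappa\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2 .$$
*If $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $y\in X^*$.*

(ii) *$S$ is a contraction with some factor $\eta<1$, and $\langle Sz-z,x-z\rangle\le0$ for all $x\in X^*$.*

(iii) *$2\psi(Ty)\le\|y-z\|^2-\|Ty-z\|^2+(\ell-1)\|y-Ty\|^2$ for all $y$.*

(iv) *If $\dim\mathcal H<\infty$ and $\sum\|x_{n+1}-Tx_n\|<\infty$, then $\{x_n\}$ converges to a point of $X^*$.*

The next two lemmas limit how quickly small perturbations can build up a large step. The first holds for all stepsizes.

**Lemma 2.3.** *For all $y,y'\in\mathcal H$,*
$$\|y'-Ty'\|^2\le\|y-Ty\|^2+\kappa^{-1}\|y'-Ty\|^2.$$

*Proof.* Put $r=y-Ty$, $r'=y'-Ty'$ and $d=y'-Ty$. Lemma 2.2(i) reads $\|d-r'\|^2+\kappa\|r'-r\|^2\le\|d-r\|^2$. Hence
$$\|r'\|^2-\|r\|^2\le2\langle d,r'-r\rangle-\kappa\|r'-r\|^2\le\kappa^{-1}\|d\|^2.\qquad\square$$

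For $\ell\le4/3$ we use an energy. The classical one, $\psi(s)+\frac12\|v\|^2$ with $v$ the velocity, serves for $\ell\le1$ [5]. To reach $4/3$ we give it a geometrically fading memory, an idea taken from Zames–Falb multipliers [10]. Put
$$F:=\lambda f,\qquad G:=\psi-F,\qquad \tau:=\frac{\sqrt3-1}2,\qquad D:=\frac1{\tau-1/4}.$$
Then
$$\tau^2+\tau=\tfrac12,\qquad D^{-1}+\tau^2=\tfrac14,\qquad D(1-\tau)^2=2+4\tau.\tag{2.1}$$

A *state* is a quadruple $(s,u,U,v)$, where $s,v\in\mathcal H$, $u\in\partial G(s)$, and $U\ge F$ is the sum of $\frac23\|\cdot\|^2$ and a continuous affine function. With $\zeta:=\frac34(u+\nabla U(s))$ and $b:=\zeta-\tau v$, its *energy* is
$$E:=G(s)+U(s)+\tfrac12\|v\|^2+\tfrac D2\|b\|^2-\tfrac23\|\zeta\|^2 .\tag{2.2}$$
By (2.1) and the Cauchy–Schwarz inequality, $\|\zeta\|^2\le\frac14(\|v\|^2+D\|b\|^2)$. So the last three terms of (2.2) are a positive definite quadratic form in $(\zeta,v)$, and
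$$E\ge\psi(s)+(U-F)(s)+\tfrac13\big(\|v\|^2+D\|b\|^2\big).\tag{2.3}$$
In particular, $\sqrt E$ is Lipschitz in $v$, with an absolute constant.

**Lemma 2.4.** *Let $\ell\le4/3$, and let $(s,u,U,v)$ be a state with energy $E$. Let $\theta\in[0,1]$, $y,v'\in\mathcal H$ and $s':=Ty$. There is a state $(s',u',U',v')$ whose energy $E'$ satisfies, with an absolute constant $C$,*

(i) $E'\le\frac12E+\psi(s')+C\big(\|s'-y\|^2+\|y-s\|^2+\|v'\|^2\big)$;

(ii) $\sqrt{E'}\le\sqrt E+C\big(\|y-s-\theta v\|+\|s'-s-v'\|\big)$.

*Proof.* Subtract the tangent of $F$ at $y$ from $F$ and $U$, and add it to $G$, shifting $u$ accordingly. This changes neither $T$, $\psi$ nor any energy. We may thus assume that $0\le F\le\frac23\|\cdot-y\|^2$.

Put $d=y-s$ and $e=s'-y$. Since $U\ge0$,
$$U(x)=m+\tfrac23\|x-y+\omega\|^2,\qquad\text{where } m\ge0,\quad \omega=\zeta-\tfrac34u+d .$$
By (2.3),
$$U(s)=m+\tfrac23\|\omega-d\|^2\le E+\tfrac23\|d\|^2 .\tag{2.4}$$
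Define
$$a:=\frac{\tau\theta}{\tau+\theta}\in[0,2-\sqrt3],\qquad u':=-e\in\partial G(s'),\qquad U'(x):=am+\tfrac23\|x-y+a\omega\|^2 .$$
By convexity, $F(x)\le aF(x-(1-a)\omega)+(1-a)F(x+a\omega)\le U'(x)$, so this is a state. It has $\zeta'=a\omega+e/4$ and $b'=\zeta'-\tau v'$. Expanding $U(s)$ and $U'(s')$ gives
$$\begin{aligned}E&=G(s)+m-\langle\zeta,u\rangle+\tfrac38\|u\|^2+\tfrac12\|v\|^2+\tfrac D2\|b\|^2,\\ E'&=G(s')+am+\langle\zeta',e\rangle+\tfrac38\|e\|^2+\tfrac12\|v'\|^2+\tfrac D2\|b'\|^2 .\end{aligned}\tag{2.5}$$

We have $G\le\psi$, $a<\frac12$ and $Da^2<0.62<\frac23$. Young's inequality therefore yields
$$E'\le\psi(s')+\tfrac12\big(m+\tfrac23\|\omega-d\|^2\big)+C\big(\|e\|^2+\|d\|^2+\|v'\|^2\big),$$
and (i) follows from (2.4).

For (ii), the Lipschitz property noted above lets us assume $v'=s'-s=d+e$. Convexity of $G$ and monotonicity of $\partial G$ give
$$G(s')-G(s)\le-\langle e,v'\rangle\le-\langle e,v'\rangle-\tau\langle e+u,v'\rangle .$$
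Inserting this in (2.5), we get
$$\begin{aligned}E'-E\le{}&\tfrac12\big(\|d\|^2-\|v\|^2\big)+\tau\langle v-d,u\rangle+\langle b,u\rangle-\tfrac38\|u\|^2-\tfrac D2\|b\|^2\\&+\Big[\tfrac D2\|b'\|^2+\langle b',e\rangle-\tfrac18\|e\|^2-\tau\langle u,e\rangle\Big].\end{aligned}$$
Since $b'+e/D=a\omega-\tau d$, the bracket equals
$$\tfrac D2\|a\omega-\tau d\|^2-\tfrac\tau2\|e+u\|^2+\tfrac\tau2\|u\|^2.$$
Put $\pi=d-\theta v$ and $\hat b=b-u/D$. By the choice of $a$, we have $a\omega-\tau d=a(\hat b-(1-\tau)u)+(a-\tau)\pi$. Using (2.1), we obtain
$$\begin{aligned}2(E'-E)\le{}&\|d\|^2-\|v\|^2+2\tau\langle v-d,u\rangle-2\tau^2\|u\|^2-D\|\hat b\|^2\\&+D\big\|a(\hat b-(1-\tau)u)+(a-\tau)\pi\big\|^2 .\end{aligned}\tag{2.6}$$

If $\pi=0$, the first three terms on the right sum to at most $\tau^2\frac{1-\theta}{1+\theta}\|u\|^2$. The right side is then at most
$$Da^2\|\hat b-(1-\tau)u\|^2-D\|\hat b\|^2-\tau^2\frac{1+3\theta}{1+\theta}\|u\|^2 .$$
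By Cauchy–Schwarz and (2.1), this is nonpositive provided that
$$a^2\Big(1+\frac{(2+4\tau)(1+\theta)}{\tau^2(1+3\theta)}\Big)\le1.$$
That condition holds because
$$(\tau+\theta)^2-\theta^2\Big(\tau^2+\frac{(2+4\tau)(1+\theta)}{1+3\theta}\Big)=\tau^2(1-\theta^2)+\frac{\theta(1-\theta)\big(2\tau+(4\tau-1)\theta\big)}{1+3\theta}\ge0 .$$

For general $\pi$, (2.6) therefore gives $E'-E\le C\|\pi\|(\|v\|+\|b\|+\|u\|+\|\pi\|)$. By (2.3), (2.4) and $\omega-d=\zeta-\frac34u$, the last factor is at most $C(\sqrt E+\|\pi\|)$. This proves (ii). $\square$

## 3. The relaxed algorithm and its convergence analysis

Assumption 2.1 remains in force, and $p$ is given by (1.4).

**Assumption 3.1.** The sequences $\{\alpha_n\}\subset(0,1)$ and $\{\epsilon_n\}\subset(0,\infty)$ satisfy

- (a) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (b) $\epsilon_n=o(\alpha_n^p)$.

> **Algorithm 3.1** (iBiG-SAM with a relaxed safeguard).
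>
> **Step 0.** Take $x_0,x_1\in\mathcal H$ and sequences satisfying Assumption 3.1. For $n=1,2,\dots$, repeat Steps 1 and 2.
>
> **Step 1.** Put $v_n=x_n-x_{n-1}$. Pick any $\theta_n\in[0,1]$ with $\theta_n\|v_n\|\le\epsilon_n$.
>
> **Step 2.** Compute
> $$y_n=x_n+\theta_nv_n,\qquad s_n=Ty_n,\qquad x_{n+1}=\alpha_nSy_n+(1-\alpha_n)s_n .$$

**Remark 3.2.** Step 1 covers the rule $0\le\theta_n\le\bar\theta_n$ of [14], where $\alpha\ge3$ and
$$\bar\theta_n:=\min\Big\{\frac{n-1}{n+\alpha-1},\ \frac{\epsilon_n}{\|v_n\|}\Big\}\qquad(\epsilon_n/0:=\infty).\tag{3.1}$$
The experiments in [14] take $\theta_n=\bar\theta_n$, with $\alpha_n$ of order $1/n$ and $\epsilon_n$ of order $n^{-1.01}$. For these weights and $\lambda=1/L_f$, Assumption 3.1 permits $\epsilon_n=n^{-0.62}$.

In the rest of this section we translate the problem so that $z=0$.

**Lemma 3.3.** *For every $\delta>0$ there are $\bar t>0$ and $C$ with the following property. If $t\in[0,\bar t]$, $\|y\|\ge\delta$ and $x^+=tSy+(1-t)Ty$, then*
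$$\|x^+-Ty\|\le Ct\|y\|,\qquad t\|y\|^2+\|y-Ty\|^2+\psi(Ty)\le C\big(\|y\|^2-\|x^+\|^2\big).$$

*Proof.* The first estimate follows from $\|Sy-Ty\|\le\|S0\|+2\|y\|$.

Write $r=y-Ty$. There is a constant $K$ such that
$$\langle S0,y\rangle\le\tfrac{1-\eta}2\|y\|^2+K\|r\|^2\qquad\text{whenever }\|y\|\ge\delta .$$
Indeed, points violating this for $K=1,2,\dots$ would be bounded, with residuals tending to zero. A weak cluster point $\bar y$ would lie in $X^*$ and satisfy $\langle S0,\bar y\rangle>0$, contrary to Lemma 2.2(ii).

Consequently,
$$\langle Sy-Ty,Ty\rangle\le\langle Sy-y,y\rangle+C\|y\|\|r\|\le-\tfrac{1-\eta}4\|y\|^2+C\|r\|^2 .$$
Together with $\|Ty\|^2\le\|y\|^2-\kappa\|r\|^2$, this gives
$$\|x^+\|^2\le\|y\|^2-(\kappa-Ct)\|r\|^2-t\big(\tfrac{1-\eta}2-Ct\big)\|y\|^2 .$$
For small $\bar t$, this bounds $t\|y\|^2+\|r\|^2$ as required. Finally, Lemma 2.2(iii) and the first estimate give $2\psi(Ty)\le\|y\|^2-\|x^+\|^2+Ct\|y\|^2+\|r\|^2$. $\square$

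The next lemma is the core of the analysis.

**Lemma 3.4.** *For every $\delta>0$ there are $n_0$ and $C>0$ with the following property. If $R\ge\delta$, $n'>n\ge n_0$, and $R\le\|x_k\|\le3R$ for $n\le k\le n'$, then*
$$\|x_{n'}\|^2\le\|x_n\|^2+R^2\Big(1-\frac1C\sum_{n<k<n'}\alpha_k\Big).$$

*Proof.* Let $c\in(0,\frac12]$ be a small number. The constants $C$ and $K$ below depend on the problem and on $\delta$, but not on $c,R,n,n'$.

Take $\bar t$ from Lemma 3.3 for $\delta/2$. Choose $n_0$ such that $\alpha_k\le\bar t$ and $\epsilon_k\le c\delta\alpha_k^p$ for $k\ge n_0$. The estimates of Lemmas 2.3, 2.4 and 3.3 are unchanged if lengths are measured in units of $R$ and function values in units of $R^2$. So we may assume that $R=1$ and
$$\theta_k\|v_k\|\le c\alpha_k^p,\qquad \tfrac12\le\|y_k\|\le4 .$$

Put
$$r_k:=y_k-s_k,\qquad Q_k:=\|y_k\|^2-\|x_{k+1}\|^2\le16,\qquad \Delta_k:=\|x_k\|^2-\|x_{k-1}\|^2 .$$
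For $n\le k<n'$, Lemma 3.3 gives
$$\|x_{k+1}-s_k\|\le C\alpha_k,\qquad \|v_{k+1}\|\le\|r_k\|+C\alpha_k^p,\tag{3.2}$$
and, since $2p>1$,
$$\alpha_k+\|r_k\|^2+\psi(s_k)+\|v_{k+1}\|^2\le CQ_k .\tag{3.3}$$
In particular,
$$\Delta_{k+1}\le\|y_k\|^2-\|x_k\|^2\le7c\alpha_k^p .\tag{3.4}$$
From now on, the recursions are asserted for $n<k<n'$. By (3.2),
$$\|y_k-s_{k-1}\|\le\alpha_k^p+C\alpha_{k-1}.\tag{3.5}$$

**Step 1: a majorant of the velocity.** We construct numbers $N_{n+1},\dots,N_{n'}$ with $\|v_j\|\le N_j\le C$ and
$$N_{k+1}^\nu\le N_k^\nu+C(\alpha_k+\alpha_{k-1}),\qquad N_{k+1}^2\le\tfrac12N_k^2+CQ_k .\tag{3.6}$$

Suppose first that $\ell>4/3$. For $n\le j<n'$, put $N_{j+1}^2:=2\|r_j\|^2+K\alpha_j^{4/3}$, with $K$ large. By (3.2) and (3.3), $\|v_{j+1}\|^2\le N_{j+1}^2\le CQ_j$. Lemma 2.3 and (3.5) give $N_{k+1}^2\le N_k^2+C\alpha_k^{4/3}$. Taking the power $3/4$ proves (3.6).

Suppose now that $\ell\le4/3$. Start from the state $(s_n,u_n,U_n,v_{n+1})$ with
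$$u_n=r_n-\nabla F(y_n),\qquad U_n=F(y_n)+\langle\nabla F(y_n),\cdot-y_n\rangle+\tfrac23\|\cdot-y_n\|^2 .$$
It has $\zeta=-r_n/4$, so its energy satisfies $E_n\le C$ by (3.3). Apply Lemma 2.4 successively with $y=y_k$, $\theta=\theta_k$ and $v'=v_{k+1}$. By (3.2), (3.3) and (3.5), the resulting states $(s_k,u_k,U_k,v_{k+1})$ have energies with
$$\sqrt{E_k}\le\sqrt{E_{k-1}}+C(\alpha_k+\alpha_{k-1}),\qquad E_k\le\tfrac12E_{k-1}+CQ_k+C\alpha_{k-1}^2 .$$
Put $N_{j+1}^2:=3E_j+K\alpha_j^2$, with $K$ large. Then (3.6) holds, and its second inequality gives $N_j\le C$. The bound $\|v_j\|\le N_j$ follows from (2.3).

**Step 2: the outward velocity.** Define $Z_j:=\max\{\Delta_j,\,cN_j^q\}$ for $n<j\le n'$. By (3.4), $0\le Z_j\le Cc$. We claim that, for small $c$,
$$\Delta_{k+1}\le Z_k-\tfrac12Q_k .\tag{3.7}$$
The standard identity $\|y_k\|^2=\|x_k\|^2+\theta_k\Delta_k+\theta_k(1+\theta_k)\|v_k\|^2$ (see [2]) gives
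$$\Delta_{k+1}\le\theta_kZ_k+P_k-Q_k,\qquad P_k:=2\theta_k\|v_k\|^2 .$$
This proves (3.7) when $P_k\le Q_k/2$. Otherwise $\alpha_k\le CP_k$ by (3.3), and the safeguard yields
$$\theta_kP_k\le2c^2\alpha_k\le Cc^2P_k,\qquad P_k\le2c\alpha_k^pN_k\le CcP_k^pN_k .$$
For small $c$, it follows that $\theta_k\le\frac12$ and $P_k\le(CcN_k)^q\le\frac12Z_k$. So (3.7) holds again.

**Step 3: a Lyapunov inequality.** We show that, for small $c$,
$$\Delta_{k+1}+Z_{k+1}^\beta-Z_k^\beta\le-\tfrac14Q_k+Cc^\beta(\alpha_k+\alpha_{k-1}).\tag{3.8}$$

*Case 1: $Z_{k+1}\le\frac34Z_k$.* Since $\beta<1$ and $Z_k\le Cc$, we have
$$Z_k^\beta-Z_{k+1}^\beta\ge\big(1-(\tfrac34)^\beta\big)Z_k^\beta\ge Z_k.$$
Now (3.7) gives (3.8).

*Case 2: $Z_{k+1}=\Delta_{k+1}>\frac34Z_k$.* By (3.4), $Z_k\le10c\alpha_k^p$. By (3.7) and (3.3),
$$Z_k-Z_{k+1}\ge\alpha_k/C\ge(Z_k/c)^{1/p}/C .$$
In particular $Z_k>0$. Concavity and the identity $\beta-1+1/p=1$ give
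$$Z_k^\beta-Z_{k+1}^\beta\ge\beta Z_k^{\beta-1}(Z_k-Z_{k+1})\ge c^{-1/p}Z_k/C\ge Z_k .$$
We conclude as in Case 1.

*Case 3: $Z_{k+1}=cN_{k+1}^q>\frac34Z_k$.* Since $q>2$, we have $N_k^2\le\frac43N_{k+1}^2$. The second inequality of (3.6) then gives $N_{k+1}^2\le CQ_k$. Hence $Z_k\le CcQ_k\le\frac14Q_k$, and $\Delta_{k+1}\le-\frac14Q_k$ by (3.7). Moreover,
$$Z_{k+1}^\beta-Z_k^\beta\le c^\beta(N_{k+1}^\nu-N_k^\nu).$$
The first inequality of (3.6) completes the proof of (3.8).

Summing (3.8) and using (3.3), we obtain
$$\|x_{n'}\|^2\le\|x_n\|^2+\Delta_{n+1}+Z_{n+1}^\beta+Cc^\beta-\big(C^{-1}-Cc^\beta\big)\sum_{n<k<n'}\alpha_k .$$
As $\Delta_{n+1}\le Z_{n+1}\le Cc$, the lemma follows by fixing $c$ small enough. $\square$

**Lemma 3.5.** *For every $\delta>0$ there is $n_0$ such that $\|x_k\|\le2\max\{\delta,\|x_j\|\}$ whenever $k\ge j\ge n_0$. In particular, $\{x_n\}$ is bounded.*

*Proof.* We have $\|x_{k+1}\|\le\|x_k\|+\epsilon_k+\alpha_k\|S0\|$. Enlarge the index $n_0$ of Lemma 3.4 so that $\|x_{k+1}\|\le\|x_k\|+\delta/2$ for $k\ge n_0$.

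Put $R=\max\{\delta,\|x_j\|\}$. Suppose that there is a first index $n'>j$ with $\|x_{n'}\|>2R$. Let $n-1$ be the last index in $[j,n')$ at which the norm is at most $R$. Then $\|x_n\|\le\frac32R$, and $R\le\|x_k\|\le3R$ for $n\le k\le n'$. Lemma 3.4 gives $\|x_{n'}\|^2\le\frac{13}4R^2$, a contradiction. $\square$

**Theorem 3.6.** *Under Assumptions 2.1 and 3.1, every sequence generated by Algorithm 3.1 converges strongly to the solution $z$ of (1.1)–(1.2).*

*Proof.* Let $\rho=\liminf\|x_n\|$. By Lemma 3.5, $\limsup\|x_n\|\le2\rho<\infty$. If $\rho>0$, then $R\le\|x_k\|\le3R$ for all large $k$, with $R=\frac34\rho$. Letting $n'\to\infty$ in Lemma 3.4 contradicts $\sum\alpha_k=\infty$. Hence $\rho=0$ and $x_n\to0=z$. $\square$

**Remark 3.7.** The argument for $p=2/3$ does not need $\psi$ or the inequality $\ell>4/3$. It applies to any averaged map $T$ with a fixed point and any contraction $S$, with $z$ defined by $z=P_{\operatorname{Fix}T}(Sz)$. So $\epsilon_n=o(\alpha_n^{2/3})$ suffices for the inertial viscosity iteration of an arbitrary averaged map. Theorem 4.5 shows that this statement is also sharp.

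## 4. Divergence results

We now show that Assumption 3.1(b) cannot be weakened to $\epsilon_n=c\alpha_n^p$. Auxiliary letters from the preceding proofs are reused with new meanings.

Since $T$ depends only on $\lambda f$ and $\lambda g$, we take $\lambda=1$. Points are written $x=(\xi,w)$, and $w\in\mathbb R$ is called the *height*. Let $\bar\xi$ be the first unit vector, $\bar x=(\bar\xi,0)$, and
$$h(x)=\frac1{2\gamma}\|x-\bar x\|^2.$$
Then $\gamma=2/(L_h+\sigma)$ and $S\equiv\bar x$.

Let $H$ be the Huber function on $\mathbb R^2$, whose gradient is the projection onto the unit disc. Put $\Theta(b,w)=H(b,w)-w$. This function is convex, its gradient is $1$-Lipschitz, and its set of minimizers is $\{0\}\times[1,\infty)$. For a constant $\mu>0$ and $w\ge1$, put
$$J(b,w):=-\mu\,\partial_w\Theta(b,w)=\mu\Big(1-\frac w{\sqrt{b^2+w^2}}\Big).$$
We write $\asymp$ for two-sided bounds with positive constants. Thus $J(b,w)\asymp b^2$ for $|b|\le1\le w\le5$. In both examples below, $X^*=\{0\}\times[1,\infty)$ and $z=(0,1)$.

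**Example 4.1** ($\ell\le4/3$, dimension two). Take $\xi=b\in\mathbb R$, $\mu=\ell$ and $f=\mu\Theta$. Let $g$ be the indicator function of $\{b=0\}$. For $w\ge1$ and every $\xi$,
$$T(\xi,w)=(0,\,w+J(b,w)).\tag{4.1}$$

**Example 4.2** ($\ell>4/3$, dimension five). Take $\xi=(a,u,t,b)$. The coordinate $a$ will start an unstable oscillation in $u$, and $t$ will transfer its amplitude to $b$.

Fix $m\in(\frac13,\frac25)$ with $1+m<\ell$. Fix $\delta\in(0,\frac14]$ so small that the positive numbers
$$A_1=\frac{2m+\frac45\delta^2}{1+\delta^2},\qquad A_2=\frac{m-\frac25\delta^2}{1+\delta^2}$$
have sum greater than $1$. Let $\Lambda>1$ solve $\Lambda^2=A_1\Lambda+A_2$.

Put $W=\{(u,t):t\ge\delta|u|\}$, and let $g$ be the indicator function of $\{a=0,\ (u,t)\in W,\ b\ge0\}$. Writing $(\cdot)_+$ and $(\cdot)_-$ for positive and negative parts, set
$$\chi(\xi)=\frac{u\,(2a+\|\xi\|)_-^2+b\,t_-^2}{\|\xi\|},\qquad\chi(0)=0,$$
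$$f=\Big[\tfrac12a^2+\tfrac{1+m}2u^2+\tfrac3{10}t^2+\tfrac14(b^2+b_+^2)-\mu\chi(\xi)\Big]+\mu\Theta(b,w).$$
The gradient of $\chi$ is positively homogeneous of degree one and locally Lipschitz away from $0$. It is therefore globally Lipschitz. Fix $\mu\in(0,\frac12)$ so small that the bracket is strongly convex in $\xi$ and $\nabla f$ is $\ell$-Lipschitz. The bracket is then minimized at $\xi=0$.

For $w\ge1$, direct computation gives three rules.

- **(R1)** If $t\ge0$ and $2a+\|\xi\|\ge0$, then $T(a,u,t,b,w)=\big(0,\,P_W(-mu,\tfrac25t),\,0,\,w+J(b,w)\big)$.
- **(R2)** If $a<0$, then $T(a,0,0,0,w)=\big(0,\,P_W(\mu|a|,0),\,0,\,w\big)$.
- **(R3)** If $t<0$ and $m|u|\le\frac25\delta|t|$, then $T(0,u,t,0,w)=\big(0,0,0,\,\mu t^2/\|\xi\|,\,w\big)$.

In (R1), $\nabla\chi=0$, and the gradient step sends $b$ to $\frac12\min\{b,0\}-\mu b/\sqrt{b^2+w^2}\le0$. In (R3), the point $(-mu,\frac25t)$ lies in the polar cone of $W$.

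We call $\xi$ *neutral* if it has the form $(a,0,0,b)$ with $2a+|b|\ge0$. In Example 4.1 every $\xi$ is called neutral. In both examples, (4.1) holds for neutral $\xi$.

We first study the autonomous iteration
$$y_k=x_k+\Pi_{c\alpha_k^p}(v_k),\qquad x_{k+1}=\alpha_k\bar x+(1-\alpha_k)Ty_k ,\tag{4.2}$$
where $\Pi_\epsilon$ is the projection onto the ball of radius $\epsilon$ about $0$. Here $c\ge1$, and zero weights are allowed. The iteration is *at rest at height $w$* if two consecutive iterates equal $(0,w)$.

In the next two lemmas, the constants in $C$ and $\asymp$ do not depend on $c$, $R$ or $w$. How small $R$ must be may depend on $c$.

**Lemma 4.3.** *For all $R$ in a sequence tending to zero, the following holds. From rest at any height $w\in[2,4]$, a finite list of weights in $[0,CR^\nu]$ leads (4.2) to a point $(\xi,w')$ such that $\xi$ and $-\xi$ are neutral,*
$$\|\xi\|\asymp b\asymp R,\qquad |w'-w|\le CR^\nu .$$

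*Proof.* In Example 4.1, one step with weight $R$ suffices. Consider Example 4.2, with $x_0=x_1=(0,w)$. For a large integer $N$, put $R=\Lambda^{-N}$ and $\varrho_k=R^2\Lambda^k$. Take
$$\alpha_1=R^2,\qquad \alpha_k=K\varrho_k^{3/2}\quad(2\le k\le N),$$
where $K$ will be fixed below. For $N$ large in terms of $K$,
$$\sum_{j\le k}\alpha_j\le R^2+CK\varrho_k^{3/2}\le2\varrho_k\le2R .\tag{4.3}$$
We compute the orbit with $y_k=2x_k-x_{k-1}$, and then check that the safeguard is inactive. The computation is an induction, valid as long as the heights remain at least $1$.

*Growth.* We have $a_{k+1}=\alpha_k$. So the $a$-coordinate of $y_k$ is nonnegative except at $k=3$, where it equals $2\alpha_2-\alpha_1=-(1+o(1))R^2$. Write $(u_k,t_k)=((-1)^kr_k,\,\delta\hat r_k)$. By (R1) and (R2), these coordinates vanish for $k\le3$, and
$$r_4=\hat r_4\asymp R^2,\qquad r_5=2m(1-\alpha_4)r_4,\qquad \hat r_5=\tfrac45(1-\alpha_4)r_4 .$$
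We claim that, for $5\le k\le N+1$,
$$r_j\le\hat r_j\le\tfrac65r_j\quad(j=k-1,k),\qquad \tfrac35\le r_k/r_{k-1}\le2 .\tag{4.4}$$
This holds for $k=5$. Given (4.4), the numbers
$$\pi_k=m(2r_k+r_{k-1}),\qquad \hat\pi_k=\tfrac25(2\hat r_k-\hat r_{k-1})$$
satisfy $0\le\hat\pi_k\le\frac{24}{25}r_k-\frac25r_{k-1}\le\pi_k$. So (R1) applies, the projection lands on the boundary of $W$, and
$$r_{k+1}=\hat r_{k+1}=(1-\alpha_k)\frac{\pi_k+\delta^2\hat\pi_k}{1+\delta^2}\in\big[\tfrac9{10}\pi_k,\ \pi_k\big].$$
Since $\frac23\le\pi_k/r_k\le\frac{22}{15}$, (4.4) persists.

For $k\ge7$ the recursion reads $r_{k+1}=(1-\alpha_k)(A_1r_k+A_2r_{k-1})$. Its coefficients are positive, so (4.3) gives $r_k\asymp\varrho_k$ for $4\le k\le N+1$, with constants independent of $K$.

*Heights and safeguard.* Throughout, $b_k=0$, so $w_{k+1}=(1-\alpha_k)(2w_k-w_{k-1})$. Hence
$$0\le w_k-w_{k+1}\le4\sum_{j\le k}\alpha_j.$$
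By (4.3), the total loss of height is at most $4NR^2+CKR^{3/2}$. In particular, the heights of $x_k$ and $y_k$ remain at least $1$.

These estimates give $\|v_k\|\le C_0\varrho_k$, with $C_0$ independent of $K$. Fix $K=C_0^{3/2}$. Then $\|v_k\|\le c\alpha_k^{2/3}$ for $2\le k\le N$, and $v_1=0$. So the safeguard is inactive. The loss of height is at most $CR^{3/2}$.

*Transfer.* At $x_{N+1}$ we have $t=\delta|u|\asymp R$. Apply $j\ge2$ zero weights. As $m<\frac25$, each maps $(u,t)$ to $(-mu,\frac25t)\in W$. The last two iterates have $\xi$-parts $(0,u,t,0)$ and $(0,-mu,\frac25t,0)$, where
$$|u|/t=\delta^{-1}(5m/2)^{j-1},$$
and they have equal heights.

Let $v$ be their difference, and make one step with weight $\|v\|^{3/2}\le CR^{3/2}$. The safeguard is inactive, so the extrapolated point has $\xi$-part $(0,-(2m+1)u,-t/5,0)$. For a sufficiently large $j$, independent of $R$, rule (R3) applies. The new iterate has $\xi=(a,0,0,b)$ with $0\le a\le CR^{3/2}$ and $b\asymp R$. This step lowers the height by at most $CR^{3/2}$. $\square$

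**Lemma 4.4.** *If $c$ is large enough, the following holds for small $R$. From the point $(\xi,w')$ of Lemma 4.3, a finite list of weights in $[0,R^q]$ leads (4.2) to rest at a height $w''$ with $w''-w'\asymp cR^\nu$.*

*Proof.* Restart the numbering at $x_0=(\xi,w')$. Put
$$A=R^q,\qquad B=(KA)^{1/p},\qquad M=\lfloor A/B\rfloor ,$$
with $K$ to be fixed below. For small $R$ we have $B\le A$. Take
$$\alpha_0=0,\qquad \alpha_k=\max\{2^{1-k}A,\,B\}\quad(1\le k\le M).$$
These weights sum to at most $3A$.

By (4.1), $v_1=(-\xi,J(b,w'))$. Its norm is $\asymp R$ and its last coordinate is $\asymp R^2$. The safeguard at $k=1$ is $cA^p=cR^{q-1}=o(R)$, so it is active. Therefore the height of $y_1$ exceeds that of $x_1$ by a number
$$d\asymp cR^{q-1}\cdot R=cA .$$
The $\xi$-part of $y_1$ is a positive multiple of $-\xi$. It is neutral and has norm at most $cA^p$.

Compute the following iterates with $y_k=2x_k-x_{k-1}$. Inductively, the $\xi$-part of $x_{k+1}$ is $\alpha_k\bar\xi$. For $k\ge2$, that of $y_k$ is $(2\alpha_{k-1}-\alpha_{k-2})\bar\xi$, which is neutral because the coefficient is nonnegative. As long as the heights of $y_k$ and $Ty_k$ remain in $[1,5]$, (4.1) gives
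$$|w_{k+1}-w_k-d|\le Cc^2A^{2p}+C\sum_j\alpha_j^2+5\sum_j\alpha_j\le16A\qquad(1\le k\le M).$$
For large $c$, it follows that $w_{k+1}-w_k\asymp cA$ and that $\|v_k\|\le C_0cA$ for $2\le k\le M$, with $C_0$ independent of $K$. Fix $K=C_0$. Then $\|v_k\|\le cB^p\le c\alpha_k^p$, so the safeguard is indeed inactive at these steps.

The total rise is $\asymp cAM\asymp cA^\beta=cR^\nu$. For small $R$, the heights therefore do remain in $[1,5]$. Two final zero weights bring the iteration to rest, and add between $0$ and $CA^2$ to the height. $\square$

**Theorem 4.5.** *Let $\lambda,\gamma,c>0$, $\ell\in(0,2)$ and $\alpha\ge3$, and let $p$ be given by (1.4). There is a problem satisfying Assumption 2.1 with $\lambda L_f=\ell$, posed in $\mathbb R^2$ if $\ell\le4/3$ and in $\mathbb R^5$ otherwise, with the following property. For some starting point $x_0=x_1$ and some weights satisfying Assumption 3.1(a), iBiG-SAM with*
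$$\epsilon_n=c\alpha_n^p,\qquad \theta_n=\bar\theta_n$$
*does not converge.*

*Proof.* Replace each of $f,g,h$ by its rescaling, such as $\rho^2f(\cdot/\rho)$. This preserves Assumption 2.1 and multiplies orbits and safeguards by $\rho$. So it suffices to treat one value of $c$. We use Example 4.1 or 4.2, with $c$ so large that Lemmas 4.3 and 4.4 together raise the height of rest by between $R^\nu$ and $CcR^\nu$.

The height can also be lowered. From rest at a height in $[2,5]$, the weights $R,0,0$ lead (4.2) to rest, and for small $R$ they lower the height by between $R$ and $5R$. Repeating the rise and then the descent proves the following statement.

> $(*)$ For every $\varepsilon\in(0,1)$ and $w\in[2,3]$, a finite list of weights in $[0,\varepsilon)$, with sum at least $0.3$, leads (4.2) from rest at height $w$, through a height greater than $4$, to rest at a height in $(2.4,2.5]$.

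By (3.1), the actual method has
$$y_n=x_n+\Pi_{c\alpha_n^p}\Big(\frac{n-1}{n+\alpha-1}\,v_n\Big).$$
Its update is jointly continuous in $x_n$, $x_{n-1}$, the weight $\alpha_n\in[0,1)$ and the factor $\frac{n-1}{n+\alpha-1}$. When that factor is $1$, the update is (4.2).

Start at $x_0=x_1=x^*:=(0,2.5)\in X^*$. We choose the weights in stages $i=1,2,\dots$, each of which begins within distance $0.2$ of $x^*$.

At stage $i$, continue provisionally with infinitely many positive weights below $1/(i+1)$ such that
$$\sum\big(\epsilon_n+\alpha_n\|\bar x-x^*\|\big)<0.3.$$
We have
$$\|x_{n+1}-x^*\|\le\|x_n-x^*\|+\epsilon_n+\alpha_n\|\bar x-x^*\|,\qquad \|x_{n+1}-Tx_n\|\le\epsilon_n+C\alpha_n .$$
By Lemma 2.2(iv), the provisional orbit converges to a point $(0,w)$, and $w\in[2,3]$.

Take the list given by $(*)$ for this $w$ and $\varepsilon=1/(i+1)$. Stop the provisional weights at a late index and append this list, with its zeros replaced by small positive numbers. The list is finite. By continuity, if the index is late enough and the replacements are small enough, the actual orbit reaches a height greater than $4$ and ends within $0.2$ of $x^*$. This completes stage $i$.

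The resulting weights are positive, tend to zero and have infinite sum. The height exceeds $4$ infinitely often and is at most $2.7$ infinitely often. $\square$

## 5. Concluding remarks

Theorems 3.6 and 4.5 determine the admissible power safeguards of iBiG-SAM for every stepsize. The convergence theorem of [14] remains true with $\epsilon_n=\alpha_n^r$ if and only if $r>(\sqrt5-1)/2$ when $\lambda L_f\le4/3$, and if and only if $r>2/3$ when $4/3<\lambda L_f<2$. In particular, $\epsilon_n=o(\sqrt{\alpha_n})$ is insufficient for every stepsize.

The divergent examples use the freedom, allowed in [14], to choose irregular weights. We do not claim that the exponents are optimal for monotone weights or for special classes of inner problems, and we have not studied convergence rates.
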